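# The Price of Pairwise Normality: Sharp Limits for the Truncated Cauchy Combination Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cauchy combination test and its truncated version are justified by assuming that every pair of z-scores is bivariate normal. We ask how much protection this assumption gives, and find that in the worst case it is worth at most a constant factor. For $d$ pairwise normal z-scores, the largest possible null probability of exceeding $t$ has order $\min\{1,(\log d)/t\}$, as it does under arbitrary dependence. When the absolute correlations are at most $\rho<1$ and $d=t^a$, we locate the exact threshold. The Cauchy tail holds uniformly if $a\le(1-\rho)/(2\rho)$, and for every larger $a$ the type I error can be inflated by a factor of order $\log d$. Jointly normal z-scores keep the Cauchy tail for all exponents below twice this threshold. The results also cover the harmonic mean p-value.

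## 1. Introduction

A p-value combination method is most useful when it can be calibrated without knowing the joint law of the tests. Liu and Xie (2020) showed that the Cauchy combination test (CCT) statistic has a standard Cauchy tail when the number $d$ of tests is fixed and each pair of z-scores is bivariate normal. They stressed that this assumption is more realistic than joint normality in high dimension. It has since been adopted by Fang et al. (2023), by Gui, Jiang and Wang (2025), and by Chen, Xu and Gao (2025), whose truncated test (TCCT) discards the negative terms of CCT.

For diverging $d$, the available statements differ. Liu and Xie (2020) allow $d=o(t^a)$ with $a<1/2$, where $t$ is the cutoff, but require a bounded largest eigenvalue and correlations bounded away from $\pm1$. Long et al. (2023) impose conditions on joint tails. Yang and Xue (2026, Corollary 2) need no eigenvalue bound. With absolute correlations at most $\rho$, they allow $d=O(t^a)$ when
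$$\rho\sqrt{1+3a}+\sqrt{2(1-\rho^2)a}<1. \tag{1}$$
Theorem 2 of Chen, Xu and Gao (2025) asserts the Cauchy tail of TCCT for every $a<1/2$ under pairwise normality alone. At the other extreme, arbitrary dependence is known to cost a factor of order $\log d$ (Vovk and Wang, 2020; Chen et al., 2023).

This raises the question of how much of the factor $\log d$ is removed by pairwise normality itself. Studies of jointly normal models, such as the fixed-level analysis of Ota (2026), cannot answer it. Counterexamples also face an obstacle. Zheng and Zhou (2026) proved the conjecture of Newman (2026) that an infinite exchangeable sequence with one bivariate normal pair is Gaussian. No mixture of independent, identically distributed samples can therefore give a new example.

In this paper, we show that pairwise normality removes at most a constant factor. For bounded correlations we replace (1) by a necessary and sufficient condition on the exponent. In particular, the assertion of Chen, Xu and Gao holds for all $a<1/2$ exactly when the correlation bound is at most $1/2$. The main tool is a rearrangement of a finite equicorrelated normal law that leaves every bivariate margin exactly unchanged.

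Section 2 states the results and explains the construction. Section 3 compares the dimension ranges numerically, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2. Tail Theory under Pairwise Normality

### 2.1 Main theory

Let $X_1,\dots,X_d$ be standard normal, with p-values $p_i=2\bar\Phi(|X_i|)$. Here $\bar\Phi=1-\Phi$, and $\phi$ will denote the standard normal density. Put $h(x)=\cot\{2\pi\bar\Phi(|x|)\}$, with positive and negative parts $h^+$ and $h^-$. The equally weighted CCT, TCCT and harmonic mean (Wilson, 2019) statistics are
$$T_{CCT}=\frac1d\sum_i h(X_i),\qquad T=\frac1d\sum_i h^+(X_i),\qquad T_{HM}=\frac1d\sum_i\frac1{\pi p_i}.$$
Throughout, $S$ is any one of the three. Since $T_{CCT}\le T\le T_{HM}$, it is enough to prove lower bounds for $T_{CCT}$ and upper bounds for $T_{HM}$. We write $W_0$ for a standard Cauchy variable, so $P(W_0>t)\sim1/(\pi t)$.

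Let $\mathcal P_d(\rho)$ be the set of laws under which every pair $(X_i,X_j)$, $i\ne j$, is standard bivariate normal with correlation in $[-\rho,\rho]$. For $d\ge3$, $t>0$ and $0<\rho<1$, define $x_0>0$, $\Lambda$ and $\kappa_0$ by
$$\frac{\phi(x_0)}{x_0}=\frac1{td},\qquad \Lambda=x_0\sqrt{\rho(1-\rho)},\qquad \kappa_0=\frac{\sqrt\rho}{d}\,e^{(1-\rho)x_0^2/2}. \tag{2}$$
Our counterexamples all come from the following lemma.

**Lemma 1.** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Suppose that $\Lambda\ge C$, $t\ge C\log d$ and*
$$0\le\log\kappa_0\le(1-\eta)\frac{\Lambda^2}{2(1+\rho)}. \tag{3}$$
*Then some exchangeable law in $\mathcal P_d(\rho)$, with all correlations equal to $\rho$, satisfies $P(T_{CCT}>t)\ge c(\log d)/t$.*

We first leave the correlations unrestricted.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $t>0$,*
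$$c\min\Big(1,\frac{\log d}{t}\Big)\le\sup_{P\in\mathcal P_d(1)}P(S>t)\le C\min\Big(1,\frac{\log d}{t}\Big).$$
*The upper bound holds under arbitrary dependence. The lower bound is achieved by an exchangeable law with positive correlation.*

Thus a cutoff that is valid at a small level $\alpha$ for all pairwise normal laws must have order at least $(\log d)/\alpha$. No growth condition on a diverging $d$, however slow, restores the Cauchy tail. Even for a large fixed $d$, the Cauchy limit is not uniform over pairwise normal laws.

We next bound the correlations. Fix $0<\rho<1$ and $a>0$, and put
$$a_*=\frac{1-\rho}{2\rho}.$$

**Theorem 2.** *(i) If $a\le a_*$, then*
$$\lim_{t\to\infty}\ \sup_{d\le t^a}\ \sup_{P\in\mathcal P_d(\rho)}\left|\frac{P(S>t)}{P(W_0>t)}-1\right|=0. \tag{4}$$
*(ii) If $a>a_*$ and $d=\lfloor t^a\rfloor$, then there is $c=c(a,\rho)>0$ such that, as $t\to\infty$,*
$$c\log t\le\sup_{P\in\mathcal P_d(\rho)}\frac{P(S>t)}{P(W_0>t)}\le\{a-a_*+o(1)\}\log t .$$
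*When $a<2a_*$, the lower bound is achieved by exchangeable laws with all correlations equal to $\rho$.*

The last theorem shows that the failure just above $a_*$ is due to the gap between pairwise and joint normality.

**Theorem 3.** *If the supremum in (4) is restricted to jointly normal laws in $\mathcal P_d(\rho)$, then (4) holds for every $a<2a_*$.*

For $a_*<a<2a_*$ we therefore have two exchangeable null models with identical bivariate margins. The test is asymptotically exact under one, and its size is inflated by order $\log d$ under the other.

### 2.2 Intuitions behind the construction

This subsection is informal. Write $X_i=\sqrt\rho Z_0+\sqrt{1-\rho}Z_i$ with independent standard normal $Z_i$. One z-score near $x_0$ is enough to reject, and $x_0^2/2\approx(1+a)\log t$.

Given $X_1=x_0$, the expected number of other z-scores that reach $x_0$ is about $d\exp[-x_0^2(1-\rho)/\{2(1+\rho)\}]$. This passes one at $a=a_*$. If we also fix $Z_0$ at its typical conditional value $\sqrt\rho x_0$, the number is about $d\exp\{-(1-\rho)x_0^2/2\}$. This passes one only at $a=2a_*$. Between the two exponents, extreme pairs are plentiful on average, but almost all lie in a few samples with unusually large $Z_0$.

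Bivariate margins count these pairs without recording which samples contain them. We remove a small share from the samples with large $Z_0$, and use it to gather the isolated extremes of other samples into clusters. A cluster of $j$ scores, each of size about $td/j$, causes a rejection. Each dyadic range of $j$ can contribute probability of order $1/t$, and we use order $\log d$ such ranges.

The finiteness of $d$ lets us avoid the rigidity theorem of Zheng and Zhou. A finite sample usually lies in a bounded window, and on such a window normal densities with nearby means can be subtracted from each other without losing positivity.

## 3. Numerical Comparison

Table 1 gives the dimension exponents at the positive correlations simulated by Chen, Xu and Gao (2025). The entries are computed from the formulas above. Yang and Xue state (1) for one-sided p-values and note that their results adapt to two-sided ones.

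| $\rho$ | Sufficient, from (1) | Exact, pairwise normal | Sufficient, jointly normal |
|---|---|---|---|
| 0.3 | 0.209 | 1.167 | 2.333 |
| 0.6 | 0.084 | 0.333 | 0.667 |
| 0.9 | 0.016 | 0.056 | 0.111 |

*Table 1. Upper ends of the ranges of $a$ that guarantee the Cauchy tail for $d=t^a$.*

The improvement holds at every $\rho$, because (1) forces $a<(1-\rho)/\{2(1+\rho)\}$. For $\rho<1/2$, our range extends beyond the exponent $1/2$ without an eigenvalue condition.

## 4. Discussion

Pairwise normality supports the Cauchy approximation uniformly in high dimension only when the dimension and the correlations are restricted together. Theorem 2 gives the exact exponent in that restriction.

We have determined the order of the inflation, but not its leading constant. The constants from our proof are small, and the laws are constructed rather than derived from a sampling model. The results thus describe what the assumption can guarantee, and do not predict the error for a particular data set. It would be interesting to know whether the worst-case ratio in Theorem 2(ii), divided by $\log t$, converges.

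## Appendix A: Auxiliary Results

Fix $d\ge3$. Call a measure on $\mathbb R^2$ *attainable* if it is the bivariate margin of a finite, nonnegative, permutation-invariant measure on $\mathbb R^d$. Nonnegative combinations and finite-mass mixtures of attainable measures are attainable. We identify densities with measures and write
$$|u|=\int u,\qquad u^{[2]}=u\otimes u,\qquad u\odot v=u\otimes v+v\otimes u.$$
For an integrable $u\ge0$ we use two building blocks.

**(B1)** The measure $u^{[2]}$ is attainable. For $u\neq0$ it is the margin of $|u|^2(u/|u|)^{\otimes d}$.

**(B2)** If $|u|\ge1/2$ and $y\in\mathbb R$, then $u^{[2]}+(2d)^{-1}u\odot\delta_y$ is attainable. Indeed, put $y$ in a uniformly chosen coordinate, draw the others independently from $u/|u|$, and multiply this law by $|u|/2$. Its margin is
$$\frac{d-2}{2d|u|}u^{[2]}+\frac1{2d}u\odot\delta_y.$$
The first coefficient is at most one, and (B1) supplies the rest.

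The first lemma removes pairs from a collection of similar samples. It is a standard rank-one downdate together with a positivity check.

**Lemma A1.** *Let $e_0,\dots,e_m\ge0$ be integrable, with $e_i\le Qe_j$ for all $i,j$ and some $Q\ge1$. Let $\nu=\sum_j\beta_je_j$, where $Q\|\beta\|_1^2\le1$. Then $\sum_je_j^{[2]}-\nu^{[2]}$ is attainable.*

*Proof.* Put $\zeta=\{1+(1-\|\beta\|_2^2)^{1/2}\}^{-1}\le1$. Then $2\zeta-\zeta^2\|\beta\|_2^2=1$, so
$$\sum_je_j^{[2]}-\nu^{[2]}=\sum_j(e_j-\zeta\beta_j\nu)^{[2]}.$$
Since $|\beta_j\nu|\le Q\|\beta\|_1^2e_j\le e_j$, (B1) applies to every term. ∎

The second lemma spends such pairs on clusters.

**Lemma A2.** *Let $G$ be a probability density, let $\kappa\ge1$, and let $\ell\ge0$ be measurable with $\ell\le1$ on $(-\infty,0]$. Suppose that*
$$\kappa d\int_0^\infty\max(1,\ell)^2\,G\le\frac18 .$$
*Put $M=(1+\kappa\ell)G\,1_{(-\infty,0]}$. Then $|M|\ge1/2$, and*
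$$G^{[2]}+\kappa(\ell G)^{[2]}-\frac1{4\kappa}M^{[2]} \tag{5}$$
*is attainable.*

*Proof.* Let $G_-$ and $G_+$ be the restrictions of $G$ to $(-\infty,0]$ and $(0,\infty)$, and put $A_\pm=\ell G_\pm$. The numbers
$$\mu_0=2d\int G_+,\qquad\mu_1=2d\kappa\int\ell G_+,\qquad\mu_2=2d\kappa\int\ell^2G_+$$
are at most $1/4$. In particular, $|M|\ge|G_-|\ge1/2$.

Apply (B2) with $u=G_-+\kappa\ell(y)A_-$, and integrate against $2dG_+(y)\,dy$. This shows that
$$\mu_0G_-^{[2]}+\mu_1G_-\odot A_-+\kappa\mu_2A_-^{[2]}+G_-\odot G_++\kappa A_-\odot A_+$$
is attainable. So is $G_+^{[2]}+\kappa A_+^{[2]}$, by (B1). Subtracting both from (5) leaves
$$\Big(1-\mu_0-\frac1{4\kappa}\Big)G_-^{[2]}-\Big(\mu_1+\frac14\Big)G_-\odot A_-+\kappa\Big(\frac34-\mu_2\Big)A_-^{[2]}.$$
The outer coefficients are at least $1/2$, and $\mu_1+1/4\le1/2$. This remainder is therefore a nonnegative combination of $(G_--A_-)^{[2]}$, $G_-^{[2]}$ and $A_-^{[2]}$. All three are attainable because $0\le A_-\le G_-$. ∎

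The third lemma supplies a cluster shape that suits both steps. It uses the classical steepness of Chebyshev polynomials at an endpoint.

**Lemma A3.** *For each $\epsilon\in(0,1)$ there are an integer $k\ge1$, a number $v_0>0$, and a real linear combination $H$ of the functions $e^{(1-\epsilon j/k)v}$, $0\le j\le k$, such that*
$$0\le H(v)\le e^{\max(v,0)}\quad(v\in\mathbb R),\qquad H(-v_0)=1 .$$

*Proof.* Take $k>1/\epsilon$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The function
$$H_0(v)=e^v\,\mathsf T_k\big(e^{-\epsilon v/(2k)}\big)^2$$
has the required form, since $\mathsf T_k^2$ is even. It is at most $e^v$ for $v\ge0$, and it tends to zero as $v\to-\infty$. As $\mathsf T_k(1)=1$ and $\mathsf T_k'(1)=k^2$, we have $H_0(0)=1$ and $H_0'(0)=1-k\epsilon<0$. Its maximum over $(-\infty,0]$ therefore exceeds one and is attained at some $-v_0<0$. Set $H=H_0/H_0(-v_0)$. ∎

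The last lemma controls the terms that TCCT discards.

**Lemma A4.** *Suppose that each of at most $d$ variables $X_j$ has density at most $D$ on $[-1,1]$. If $du\ge1$, then*
$$P\Big(\frac1d\sum_jh^-(X_j)\ge u\Big)\le\frac{2D\{1+\log(du)\}}u .$$

*Proof.* We have $h(x)<0$ only if $|x|<1$. In that case
$$h^-(x)=\cot[\pi\{2\Phi(|x|)-1\}]\le\frac1{2\pi\phi(1)|x|}\le\frac1{|x|}.$$
Hence $E\min\{h^-(X_j),du\}\le2D\{1+\log(du)\}$. Capping each term at $du$ does not change the event, so Markov's inequality finishes the proof. ∎

## Appendix B: Proofs of the Main Lemma and Theorems

### Proof of Lemma 1

All constants in this proof depend only on $\eta$, and "large $\Lambda$" means larger than such a constant. Put $\lambda=\Lambda/(1+\rho)\in[\Lambda/2,\Lambda]$. By (2) and (3),
$$\log d\le\frac{\Lambda^2}{2\rho},\qquad 1\le\kappa_0\le e^{(1-\eta)\lambda\Lambda/2}. \tag{6}$$

**Step 1: coordinates.** Start from $X_i=\sqrt\rho Z_0+\sqrt{1-\rho}Z_i$, with independent standard normal $Z_i$. Set
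$$\tau=\sqrt{\frac\rho{1-\rho}},\qquad Y_i=\tau(X_i-x_0),\qquad\Theta=\frac{Z_0}{\sqrt{1-\rho}}-\tau x_0,\qquad r=\frac\Lambda{\rho t}.$$
Given $\Theta=\theta$, the $Y_i$ are independent with the $N(\rho\theta-\Lambda,\rho)$ density $G_\theta$. By (2), the densities of $Y_i$ and $\Theta$ are respectively
$$\psi(y)=\frac rd\exp\Big(-\frac{\Lambda y}\rho-\frac{y^2}{2\tau^2}\Big),\qquad w(\theta)=\kappa_0r\exp\Big(-\Lambda\theta-\frac{(1-\rho)\theta^2}2\Big). \tag{7}$$
Given $Y_i=y$, the variable $\Theta$ is $N(y,1)$, so
$$w(\theta)G_\theta(y)=\psi(y)\phi(y-\theta). \tag{8}$$
It follows that the functions $u_\theta=\sqrt{w(\theta)}\,G_\theta$ satisfy
$$u_\theta(y)=u_0(y)e^{\theta y+R(\theta)},\qquad R(\theta)=\frac{\lambda\Lambda}4-\frac{1+\rho}4(\theta-\lambda)^2. \tag{9}$$
Note that $R(\theta)\le0$ for $\theta\le0$. We will modify the law $\Gamma=\int w(\theta)G_\theta^{\otimes d}\,d\theta$ of $(Y_1,\dots,Y_d)$.

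**Step 2: the cluster shape.** Apply Lemma A3 with $\epsilon=\eta/40$. Let $B\ge1$ bound the sum of the absolute coefficients of $H$. Choose $\delta>0$ with $2\delta v_0\le\epsilon$ and $\delta\log B\le\epsilon$. Put
$$n=\lfloor\delta\Lambda^2\rfloor,\qquad m=kn,\qquad\Delta=nv_0/\lambda .$$
For large $\Lambda$, we have $n\ge\delta\Lambda^2/2$ and $\delta v_0\Lambda/2\le\Delta\le\epsilon\Lambda$.

For $s\in[-\Delta,-\Delta/2]$, define
$$\ell_s(y)=H\Big(\frac{\lambda(y-s-\Delta)}n\Big)^n=\sum_{j=0}^mb_je^{\lambda_jy},\qquad\lambda_j=\lambda\Big(1-\frac{\epsilon j}m\Big).$$
The exponents $\lambda_j$ do not depend on $s$. Since $s+\Delta\ge0$,
$$0\le\ell_s(y)\le e^{\lambda\max(y,0)},\qquad\sum_j|b_j|\le B^n\le e^{\epsilon\Lambda^2}. \tag{10}$$
The smooth function $H$ has a local maximum equal to one at $-v_0$. Thus $\log H(-v_0+v)\ge-C_Hv^2$ for small $|v|$ and some $C_H>0$. Since $\lambda/n\le2/(\delta\Lambda)$, for large $\Lambda$ we get
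$$\ell_s(y)\ge\gamma:=e^{-2C_H/\delta}\qquad\text{for }y\in I_s:=[s-1,s]. \tag{11}$$
Set $K=192\pi/\gamma$ and $\kappa=Kw(s)/r$. By (6), (7) and $|s|\le\epsilon\Lambda$,
$$1\le\kappa\le K\kappa_0e^{\epsilon\Lambda^2}. \tag{12}$$

**Step 3: removing pairs.** Fix $s$. Put $J=[-3\Lambda,3\Lambda]$ and $\theta_j=s+\lambda_j$. Then
$$\lambda/2\le\lambda-2\epsilon\Lambda\le\theta_j\le\lambda,\qquad \frac{\lambda\Lambda}4-2\epsilon^2\Lambda^2\le R(\theta_j)\le\frac{\lambda\Lambda}4. \tag{13}$$
The mean of $G_{\theta_j}$ lies in $[-\Lambda,0]$. Its mass outside $J$ is therefore at most $e^{-2\Lambda^2/\rho}\le d^{-4}$, by (6). Hence $\omega_j=(\int_JG_{\theta_j})^{d-2}$ lies in $[1/2,1]$. Define
$$e_j=\Big(\frac{\omega_j}{m+1}\Big)^{1/2}u_{\theta_j}1_J,\qquad\ell=\ell_s1_J,\qquad\nu=\sqrt\kappa\,\ell u_s .$$
Since $|\theta_i-\theta_j|\le\epsilon\Lambda$, (9) and (13) give $e_i\le Qe_j$ with $Q=2e^{4\epsilon\Lambda^2}$. Also by (9),
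$$\nu=\sum_j\beta_je_j,\qquad\beta_j=\Big\{\frac{\kappa(m+1)}{\omega_j}\Big\}^{1/2}b_j\,e^{R(s)-R(\theta_j)}.$$
Combine (6), (10), (12) and (13), and use $R(s)\le0$ and $\eta\lambda\Lambda/2\ge10\epsilon\Lambda^2$. We obtain
$$\|\beta\|_1^2\le2K(m+1)\exp\Big(-\frac{\eta\lambda\Lambda}2+3\epsilon\Lambda^2+4\epsilon^2\Lambda^2\Big)\le2K(m+1)e^{-6\epsilon\Lambda^2}.$$
As $m\le k\delta\Lambda^2$, for large $\Lambda$ this gives
$$Q\|\beta\|_1^2\le1,\qquad K\|\beta\|_1^2\le1. \tag{14}$$
By Lemma A1, $\sum_je_j^{[2]}-\nu^{[2]}$ is attainable.

**Step 4: the new law.** We have $2\lambda\le\Lambda/\rho$. By (7), (8) and (10), for large $\Lambda$,
$$\kappa d\int_0^\infty\max(1,\ell)^2G_s\le\frac{Kd}r\int_0^\infty e^{2\lambda y}\psi(y)\phi(y-s)\,dy\le K\bar\Phi(\Delta/2)\le\frac18 .$$
So Lemma A2 applies with $G=G_s$. Write $M_s$ for its function $M$, and put $F_s=M_s/|M_s|$.

Consider the measure
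$$\Pi_s=w(s)G_s^{\otimes d}+\frac1{m+1}\sum_{j=0}^mw(\theta_j)(G_{\theta_j}1_J)^{\otimes d}.$$
Its bivariate margin is $w(s)G_s^{[2]}+\sum_je_j^{[2]}$. Since $\nu^{[2]}=w(s)\kappa(\ell G_s)^{[2]}$ and $w(s)/\kappa=r/K$, this margin equals
$$\frac r{4K}M_s^{[2]}+w(s)\Big\{G_s^{[2]}+\kappa(\ell G_s)^{[2]}-\frac{M_s^{[2]}}{4\kappa}\Big\}+\Big\{\sum_je_j^{[2]}-\nu^{[2]}\Big\}.$$
All three terms are attainable. Realize the first by (B1), and recall that $|M_s|\ge1/2$. We obtain a nonnegative permutation-invariant measure $\widetilde\Pi_s$ with the same bivariate margin as $\Pi_s$, and with
$$\widetilde\Pi_s\ge\frac r{16K}F_s^{\otimes d}. \tag{15}$$
The formulas in Appendix A are explicit, so $\widetilde\Pi_s$ is measurable in $s$.

Moreover, $\int_{-\Delta}^{-\Delta/2}\Pi_s\,ds\le\Gamma$. Indeed, the first term of $\Pi_s$ uses only the part of $\Gamma$ with $\theta<0$. Each of the other $m+1$ terms uses at most a fraction $1/(m+1)$ of the part with $\theta>0$. Hence
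$$\widetilde\Gamma=\Gamma-\int_{-\Delta}^{-\Delta/2}\Pi_s\,ds+\int_{-\Delta}^{-\Delta/2}\widetilde\Pi_s\,ds$$
is nonnegative and permutation-invariant, and it has exactly the bivariate margins of $\Gamma$. In particular it is a probability law. Under it, the variables $X_i=x_0+Y_i/\tau$ are pairwise standard normal with correlation $\rho$.

**Step 5: clusters cause rejection.** We show that $T_{CCT}>t$ has probability at least $1/2$ under $F_s^{\otimes d}$.

By (6), (7) and (13), $w(\theta_j)\le r$. Consequently
$$M_s\le G_s+\sqrt{K/r}\,\nu\le G_s+\sqrt K\sum_j|\beta_j|G_{\theta_j}. \tag{16}$$
With (14), this gives $|M_s|\le2$.

We first treat the positive terms. For large $\Lambda$, we have $I_s\subset[-\Lambda/2,0]$. If $y\in I_s$, then $x=x_0+y/\tau$ lies in $[x_0/2,x_0]$, and $x_0\ge2\Lambda$ is large. Using $\cot v\ge1/(2v)$ for $0<v\le1$ and $\bar\Phi(x)\le\phi(x)/x$, we get
$$h(x)\ge\frac x{4\pi\phi(x)}\ge\frac{x_0}{8\pi\tau\psi(y)}=\frac t{8\pi}\,\frac r{\psi(y)}.$$
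Put $\xi_i=r\,1_{I_s}(Y_i)/\psi(Y_i)$. Then $0\le\xi_i\le d$, because $\psi\ge\psi(0)=r/d$ on $I_s$. By (8) and (11),
$$E\xi_1\ge\frac12\int_{I_s}\frac r\psi\,\kappa\gamma G_s=\frac{K\gamma}2\int_{-1}^0\phi\ge\frac{K\gamma}6=32\pi .$$
The average $\bar\xi$ of the independent $\xi_i$ has variance at most $E\xi_1^2/d\le E\xi_1$. Chebyshev's inequality gives $P(\bar\xi\le16\pi)\le4/E\xi_1<1/4$. Thus $d^{-1}\sum_ih^+(X_i)>2t$ with probability at least $3/4$.

We next treat the negative terms. If $Y$ has density $G_\theta$ with $\theta\ge-\epsilon\Lambda$, then $x_0+Y/\tau$ is normal with variance $1-\rho$ and mean at least $\rho x_0/2$. Its density on $[-1,1]$ is at most one. For $\rho\le1/2$, this follows from the variance. For $\rho>1/2$, the mean is at least $2$ when $\Lambda$ is large, and we use $\sup_{v>0}v\phi(v)<1$.

By (14), (16) and $|M_s|\ge1/2$, each $X_i$ therefore has density at most $4$ on $[-1,1]$ under $F_s^{\otimes d}$. Lemma A4 gives
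$$P\Big(\frac1d\sum_ih^-(X_i)\ge t\Big)\le\frac{8\{1+\log(td)\}}t\le\frac14,$$
provided $t\ge C\log d$ with $C$ large. This proves the claim.

Finally, (15) and (6) give
$$\widetilde\Gamma(T_{CCT}>t)\ge\frac\Delta2\cdot\frac r{32K}\ge\frac{\delta v_0}{128K}\cdot\frac{\Lambda^2}{\rho t}\ge\frac{\delta v_0}{64K}\cdot\frac{\log d}t .\qquad∎$$

### Notation for the remaining proofs

Put $V_i=1/(\pi tdp_i)$, $U_i=\min(V_i,1)$ and $U=\sum_iU_i$. Then $T_{HM}>t$ implies $U\ge1$. Also $P(V_i>v)=\min\{1,1/(\pi tdv)\}$. Integrating this tail gives, for $0<b\le1$ and $q>1$,
$$E(U_i-b)_+\le\frac{\log(1/b)}{\pi td},\qquad E\min(U_i,b)^q\le\frac q{q-1}\cdot\frac{b^{q-1}}{\pi td}. \tag{17}$$

We use the hypercontractive inequality of Nelson (1973) in two forms. If $(X,X')$ is standard bivariate normal with correlation $\sigma$, then for nonnegative $f,g$ and $q>1$,
$$Ef(X)g(X')\le\|f\|_{1+|\sigma|}\|g\|_{1+|\sigma|},\qquad\|E\{g(X)\mid X'\}\|_q\le\|g\|_{1+\sigma^2(q-1)}. \tag{18}$$
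The norms are taken under the standard normal law.

### Proof of Theorem 1

Take $b=1/(2d)$. If $U\ge1$, then $\sum_i(U_i-b)_+\ge1/2$. By (17), $P(T_{HM}>t)\le2\log(2d)/(\pi t)$ under any dependence. This is the known upper bound, up to its constant.

For the lower bound, first suppose that $d\ge d_0$ and $t\ge C_0\log d$, with large absolute constants $d_0$ and $C_0$. Then $1\le x_0^2\le2\log(td)$, so $x_0^2/t$ is as small as we wish. The function $z\phi(z)$ decreases on $[1,\infty)$. Hence the equation $z\phi(z)=x_0^2/t$ has a solution $z\ge1$, which is as large as we wish. Since $x_0\phi(x_0)=x_0^2/(td)$, we have $z<x_0$.

Choose $\rho=z^2/x_0^2$. Then
$$\kappa_0=\frac{z\phi(z)}{d\,x_0\phi(x_0)}=1,$$
so (3) holds with $\eta=1/2$. By (2), this also gives $x_0^2-z^2\ge2\log d$. Therefore
$$\Lambda^2=\frac{z^2(x_0^2-z^2)}{x_0^2}\ge\frac12\min(z^2,2\log d).$$
For large enough $d_0$ and $C_0$, Lemma 1 applies and gives the bound.

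If $d\ge d_0$ and $t<C_0\log d$, use the law built for the cutoff $C_0\log d$. Its rejection probability is bounded below by an absolute constant. If $d<d_0$, take $X_1=\dots=X_d$. Then $P(T_{CCT}>t)=P(W_0>t)\ge\min(1,1/t)/4$, which suffices because $d$ is bounded. ∎

### Proof of Theorem 2

**A criterion for the Cauchy tail.** As in Liu and Xie (2020), the aim is to show that one term causes the rejection. For fixed $1<q\le2$, put
$$D_q=E\Big(U^q-\sum_iU_i^q\Big),$$
whose integrand is nonnegative. Consider any sequence with $t\to\infty$, $d\le t^a$ and $P\in\mathcal P_d(\rho)$. We claim that
$$tD_q\to0\quad\text{implies}\quad\pi tP(S>t)\to1. \tag{19}$$

Fix $\epsilon\in(0,1)$. If $U\ge1$ and $\max_iU_i\le1-\epsilon$, then $U^q-\sum_iU_i^q\ge1-(1-\epsilon)^{q-1}$. Hence
$$P(T_{HM}>t)\le\frac1{\pi t(1-\epsilon)}+o(1/t).$$

For the other direction, let $N$ count the indices with $V_i>1+2\epsilon$. When $N\ge1$,
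$$U^q-\sum_iU_i^q\ge U^q-U\ge(q-1)(N-1).$$
It follows that
$$P(N\ge1)=EN-E(N-1)_+=\frac1{\pi t(1+2\epsilon)}-o(1/t).$$
For large $t$, the inequality $V_i>1+2\epsilon$ implies $h(X_i)>(1+\epsilon)td$. Given $X_i$, every other $X_j$ has density at most $(1-\rho^2)^{-1/2}$. By Lemma A4, the conditional probability that $d^{-1}\sum_{j\ne i}h^-(X_j)\ge\epsilon t$ is $O(t^{-1}\log t)$. A union bound over $i$ gives
$$P(T_{CCT}>t)\ge P(N\ge1)-O(t^{-2}\log t).$$
Letting $\epsilon\downarrow0$ proves (19).

**Part (i).** We verify (19) with $q=2$. We have
$$D_2=\sum_{i\ne j}\int_0^1\!\!\int_0^1P(V_i>u,V_j>v)\,du\,dv .$$
Put $L=(td)^{-2/(1+\rho)}$. By (18), the integrand is at most $L(uv)^{-1/(1+\rho)}$, and $(uv)^{-1/(1+\rho)}$ is integrable.

For fixed $u,v$, define $x$ by $2\bar\Phi(x)=1/\{\pi td\min(u,v)\}$. Bound the concave bivariate log-density by its tangent plane at $(x,x)$. For correlation $\sigma$, this gives
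$$P(X_i>x,X_j>x)\le\frac{(1+\sigma)^2}{2\pi x^2\sqrt{1-\sigma^2}}e^{-x^2/(1+\sigma)}.$$
Sum over the four choices of signs, and use $e^{-x^2/2}=O\{x/(td)\}$. Uniformly in $|\sigma|\le\rho$, we get
$$P(V_i>u,V_j>v)=O(x^{-2\rho/(1+\rho)}L)=o(L).$$
Dominated convergence yields $D_2=o(d^2L)$. Finally, $d\le t^{a_*}$ implies $d^2L\le1/t$. Thus (19) applies along every such sequence, which proves (4).

**Part (ii), upper bound.** Take $b=t^{a_*}/d$, which is below one for large $t$. By (17) and (18),
$$E\Big\{\sum_i\min(U_i,b)\Big\}^2\le\frac{2b}{\pi t}+C_\rho\,d^2\Big(\frac{b^\rho}{td}\Big)^{2/(1+\rho)}=O(1/t).$$
If $U\ge1$, then either $\sum_i\min(U_i,b)\ge\epsilon$ or $\sum_i(U_i-b)_+\ge1-\epsilon$. Markov's inequality gives
$$P(T_{HM}>t)\le O\Big(\frac1{\epsilon^2t}\Big)+\frac{(a-a_*)\log t}{(1-\epsilon)\pi t}.$$
Let $t\to\infty$ and then $\epsilon\downarrow0$.

**Part (ii), lower bound.** The condition $a>a_*$ says that $\rho>1/(1+2a)$. Choose $\rho'\le\rho$ with
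$$\frac1{1+2a}<\rho'<\frac1{1+a}.$$
When $a<2a_*$, we may take $\rho'=\rho$. Use $\rho'$ in (2). Since $x_0^2/2\sim(1+a)\log t$,
$$\frac{\log\kappa_0}{\log t}\to1-\rho'(1+a)>0,\qquad\frac{\Lambda^2}{2(1+\rho')\log t}\to\frac{\rho'(1-\rho')(1+a)}{1+\rho'}.$$
The second limit exceeds the first by $\{\rho'(1+2a)-1\}/(1+\rho')>0$. So (3) holds for some fixed $\eta>0$ and all large $t$. Also $\Lambda\to\infty$ and $t/\log d\to\infty$. Lemma 1 completes the proof. ∎

*Remark.* These laws change with $t$, but TCCT also fails along a single infinite pairwise normal sequence. The lower bound used only $\log d/\log t\to a$. Concatenate independent blocks of sizes $d_j$, growing so fast that $n_j=d_1+\dots+d_j\le2d_j$. Build block $j$ for the cutoff $2t_j$, where $t_j=n_j^{1/a}$. The terms of TCCT are nonnegative, so the statistic of the first $n_j$ variables exceeds $t_j$ with probability at least $c(\log t_j)/t_j$.

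### Proof of Theorem 3

Let $g(x)=\min[1,1/\{2\pi td\bar\Phi(x)\}]\,1_{\{x>0\}}$. This function is nondecreasing. Almost surely $U_i=g(X_i)+g(-X_i)$, and at most one of the two terms is nonzero. The $2d$ variables $\pm X_i$ are jointly normal, with every correlation between distinct members at most $\rho$.

We use the supermodular form of Slepian's inequality (Müller, 2001): among normal vectors with the same margins, raising the correlations cannot lower the expectation of a bounded supermodular function. For $1<q\le2$, the function $\{\sum_ig(x_i)\}^q$ is bounded and supermodular.

Put $g_i=g(\sqrt\rho Z_0+\sqrt{1-\rho}Z_i)$ for $1\le i\le2d$, and let $\widetilde U=\sum_ig_i$. Then
$$D_q\le E\Big(\widetilde U^q-\sum_ig_i^q\Big)\le\sum_iE\big\{g_i(\widetilde U-g_i)^{q-1}\big\}\le E\big[\{2d\,E(g_1\mid Z_0)\}^q\big].$$
The second inequality uses subadditivity of $v^{q-1}$. The third uses independence given $Z_0$ and Jensen's inequality.

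Put $q'=1+\rho(q-1)$. By (18) with $\sigma=\sqrt\rho$, and then (17),
$$tD_q\le C_{q,\rho}\,t\,d^q(td)^{-q/q'}=C_{q,\rho}\big(d^{q\rho}\,t^{-(1-\rho)}\big)^{(q-1)/q'}.$$
Since $a<(1-\rho)/\rho$, we can choose $q\in(1,2]$ with $aq\rho<1-\rho$. Then $tD_q\to0$ uniformly over $d\le t^a$, and (19) completes the proof. ∎
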